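# A Short Proof of the Oracle Inequality for Piecewise-Smooth Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance matrix of ordered variables can be estimated by placing a folded-concave penalty on its masked second divided differences. Anonymous (2026) states an oracle inequality for this estimator. We give a short proof of a stronger inequality, with leading constant one and no curvature factor. The proof splits the stationarity condition into scalar terms and bounds each by comparing two absolute values. Its only distributional input is the Hanson–Wright tail bound that the original proof also uses. That bound does not follow from the sub-Gaussian assumption printed in the original theorem, and a counterexample shows that the theorem is false under that assumption alone. For arbitrary sub-Gaussian data, our proof still applies once the tuning parameter is calibrated with nuclear norms.

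## 1 Introduction

When variables are indexed by time or maturity, their covariances often vary almost linearly between a few kinks. Anonymous (2026), which we call the source paper, exploits this through a penalized least-squares fit to the sample covariance over the positive semidefinite (PSD) cone. Its main statistical result, Theorem 5.3, compares the estimator with every PSD matrix and every candidate set $T$ of kinks.

The proof there works with values of the penalty. It converts stationarity into a difference of penalties by weak convexity, and converts the noise into a further penalty. It then applies subadditivity on $T$ and on its complement, uses Cauchy–Schwarz on $T$, and absorbs the accumulated curvature terms.

These steps can be skipped by keeping the subgradient. Consider one slope-change coordinate, equal to $z$ for the comparison matrix and to $z+h$ for the estimator. If $|h|>|z|$, the estimated coordinate has the sign of $h$, so the subgradient opposes the error and the coordinate costs nothing. If $|h|\le|z|$, the cost is at most a downward parabola in $|h|$, which lies below both the penalty at $z$ and its own vertex. These two bounds give the two complexity terms of the oracle inequality.

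One hypothesis needs correcting. The source paper assumes that one-dimensional projections of the data are sub-Gaussian, but its Lemma C.2 applies the Hanson–Wright inequality, which requires more. No other proof can close this gap, because **Theorem 5.3 is false as printed**.

This paper makes three contributions:

- We give a short, self-contained proof of a sharper oracle inequality with explicit constants (Theorem 4.3).
- We deduce the full conclusion of Theorem 5.3 under the tail bound used in its original proof. In particular, that theorem holds verbatim for Gaussian data. With a modified tuning scale, it holds for all sub-Gaussian data (Corollary 4.4).
- We show that an amendment of this kind is necessary (Theorem 4.5). The proof of the oracle inequality does not depend on this counterexample.

## 2 Related Work

**Oracle Inequalities for Difference Penalties.** Obtaining leading constant one from a first-order condition is a technique of Koltchinskii et al. (2011). Hütter & Rigollet (2016) prove such a bound for total variation denoising, with tuning set by the columns of a pseudoinverse. The support-dependent projection of the noise is due to Dalalyan et al. (2017), and to Ortelli & van de Geer (2019) for general difference operators. We use these ideas unchanged.

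**Nonconvex Regularization.** Besides the source paper, the closest result is Theorem 1 of Varma et al. (2020), which adapts the Hütter–Rigollet argument to nonconvex graph trend filtering with Gaussian noise. Its remainder, like the bound in the source paper, diverges at the edge of the permitted curvature range. The quadratic minorant of the penalty that we use appears in Loh & Wainwright (2015). Zhang & Zhang (2012) and Feng & Zhang (2017) analyze concave regression through its first-order conditions, and Elsener & van de Geer (2018) treat nonconvex losses with norm penalties. Our addition is the coordinatewise comparison of $|h|$ with $|z|$, which we have not seen used for this purpose.

**Quadratic Forms.** The Hanson–Wright inequality holds for independent sub-Gaussian coordinates (Rudelson & Vershynin, 2013) and under convex concentration (Adamczak, 2015). Adamczak points out that it fails for general sub-Gaussian vectors. For example, if $x\in\mathbb R^p$ is zero with probability $1/2$ and a uniform sign vector otherwise, then $x^\top x$ deviates from its mean by $p/2$, whereas $\|I\|_F=\sqrt p$. A nuclear-norm bound does hold (Zajkowski, 2018, Proposition 2.4), and we reprove it. The same example rules out the Frobenius-norm bound asserted in Corollary 2.8 of that preprint.

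## 3 Problem Formulation

### 3.1 Data and the Masked Operator

Let $x_1,\dots,x_n$ be independent copies of a centered vector $x\in\mathbb R^p$, $p\ge3$, with covariance $\Sigma^\star$. Put $S=n^{-1}\sum_i x_ix_i^\top$ and $\varepsilon=S-\Sigma^\star$. The space $\mathbb S(p)$ of symmetric matrices carries the Frobenius inner product, and $\mathbb S_+(p)$ is its PSD cone.

Fix a grid $m_1<\dots<m_p$ and let $\mathcal P=\{(c,j):1<c<p,\ 1\le j\le p,\ j\ne c\}$. The operator $L:\mathbb S(p)\to\mathbb R^{\mathcal P}$ is

$$
(L\Sigma)_{(c,j)}=\frac1{m_{c+1}-m_{c-1}}\left(\frac{\Sigma_{c+1,j}-\Sigma_{cj}}{m_{c+1}-m_c}-\frac{\Sigma_{cj}-\Sigma_{c-1,j}}{m_c-m_{c-1}}\right).
$$

We write $L^\top$ for its adjoint and $L_J$ for its restriction to the coordinates in $J$. Throughout, $C_L$ is an upper bound on $\|L\|_{\rm op}$.

### 3.2 The Estimator

For $\lambda>0$, the estimator solves

$$
\min_{\Sigma\in\mathbb S_+(p)}\ \tfrac12\|\Sigma-S\|_F^2+\sum_{q\in\mathcal P}\rho_\lambda(|(L\Sigma)_q|). \tag{1}
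$$

**Assumption 3.1** (Folded-concave penalty)**.** The function $\rho_\lambda$ is nondecreasing on $[0,\infty)$, vanishes at $0$, and has right derivative $\lambda$ there. It is concave and differentiable on $(0,\infty)$, and $\rho_\lambda(t)+\mu t^2/2$ is convex for some $\mu\ge0$.

Thus $\rho_\lambda'$ is nonnegative and nonincreasing, while $\rho'_\lambda(t)+\mu t$ is nondecreasing. Hence

$$
(\lambda-\mu t)_+\le\rho_\lambda'(t)\le\lambda,\qquad \rho_\lambda(t)\ge\lambda t-\tfrac\mu2t^2\qquad(t>0). \tag{2}
$$

## 4 Statistical Properties

### 4.1 Stationary points and noise scales

A matrix $\widehat\Sigma\in\mathbb S_+(p)$ is *stationary* if

$$
\langle\widehat\Sigma-S+L^\top v,\ \widehat\Sigma-\Sigma\rangle\le0\qquad\text{for all }\Sigma\in\mathbb S_+(p), \tag{3}
$$

for some $v$ with $\|v\|_\infty\le\lambda$ and $v_q=\operatorname{sign}(\hat z_q)\rho_\lambda'(|\hat z_q|)$ whenever $\hat z_q=(L\widehat\Sigma)_q\neq0$. This is condition (7) of the source paper, written out. Every minimizer of (1) is stationary, because $\rho_\lambda(|t|)$ is $\lambda|t|$ plus a continuously differentiable function.

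Let $\mathcal A$ be the support of $L\Sigma^\star$ and let $\mathcal B=\mathcal P\setminus\mathcal A$. Let $\Pi$ be the orthogonal projection onto the oracle subspace $\ker L_{\mathcal B}$. For $q\in\mathcal B$, define

$$
M_q=L_{\mathcal B}^+e_q\in\mathbb S(p),\qquad Y_q=x^\top M_qx-\mathbb E\,x^\top M_qx,
$$

where $+$ denotes the pseudoinverse. We use three scales:

$$
g_{\mathcal A}=\max_{q}\|M_q\|_F,\qquad g^*_{\mathcal A}=\max_q\|M_q\|_*,\qquad \kappa=\max_q\|Y_q\|_{\psi_1}.
$$

Here $\|\cdot\|_*$ is the nuclear norm, $\|Y\|_{\psi_1}=\inf\{a>0:\mathbb Ee^{|Y|/a}\le2\}$, and an empty maximum is zero. The first scale is the Green scale of the source paper.

**Assumption 4.1** (Sub-Gaussian projections)**.** For all unit vectors $u$ and all $t\ge0$, $\ \mathbb P(|u^\top x|>t)\le2e^{-t^2/\varsigma^2}$.

**Assumption 4.2** (Hanson–Wright tails)**.** For all $q\in\mathcal B$ and $t\ge0$, $\ \mathbb P(|Y_q|>b\,g_{\mathcal A}t)\le2e^{-\min(t^2,t)}$.

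The source paper states Assumption 4.1, but its proof uses Assumption 4.2, which is the one-sample case of the tail bound in the proof of its Lemma C.2.

The standard examples come from Rudelson & Vershynin (2013, Theorem 1.1). If $\xi$ has independent centered coordinates of sub-Gaussian norm at most $K$, then, for an absolute constant $c>0$,

$$
\mathbb P(|\xi^\top M\xi-\mathbb E\,\xi^\top M\xi|>t)\le2\exp\left\{-c\min\left(\frac{t^2}{K^4\|M\|_F^2},\frac t{K^2\|M\|_{\rm op}}\right)\right\}.
$$

So $x=A\xi$ satisfies Assumption 4.2 with $b=O(K^2\|A\|_{\rm op}^2)$. In particular, Assumption 4.1 implies Assumption 4.2 with $b=O(\varsigma^2)$ when $x$ is Gaussian or has independent coordinates.

### 4.2 Oracle inequality

The benchmark of the source paper is

$$
\mathfrak R_\lambda(\Sigma,T)=\|\Sigma-\Sigma^\star\|_F^2+4\sum_{q\notin T}\rho_\lambda(|(L\Sigma)_q|)+16C_L^2\lambda^2|T|.
$$

Its Theorem 5.3 assumes Assumptions 3.1 and 4.1, together with $\frac32\mu C_L^2<1$, $n\ge c_0\log p$ and $\lambda\ge C\zeta\sqrt{2\log p/n}$. Here $\zeta\ge g_{\mathcal A}$, and $c_0,C$ depend only on $\varsigma$. It asserts that, with probability at least $1-c_2p^{-2}$,

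$$
\|\widehat\Sigma-\Sigma^\star\|_F^2\le\frac{\inf_{\Sigma\in\mathbb S_+(p),\,T\subseteq\mathcal P}\mathfrak R_\lambda(\Sigma,T)+4\|\Pi\varepsilon\|_F^2}{1-\frac32\mu C_L^2}. \tag{4}
$$

**Theorem 4.3** (Oracle inequality without a curvature factor)**.** *Suppose that Assumption 3.1 holds, $\frac32\mu C_L^2\le1$, $n\ge4\log p$, and $\lambda\ge32\kappa\sqrt{\log p/n}$. With probability at least $1-2p^{-2}$, every stationary point $\widehat\Sigma$ and every $\Sigma\in\mathbb S_+(p)$ satisfy*

$$
\|\widehat\Sigma-\Sigma^\star\|_F^2\le\|\Sigma-\Sigma^\star\|_F^2+\frac94\sum_{q\in\mathcal P}\min\left\{\rho_\lambda(|(L\Sigma)_q|),\ \frac34C_L^2\lambda^2\right\}+4\|\Pi\varepsilon\|_F^2. \tag{5}
$$

The proof is in Appendix A. It uses nothing about the PSD cone beyond (3), so it applies equally to any closed convex constraint set, such as an eigenvalue floor.

**Corollary 4.4** (Calibration)**.** *Suppose that Assumption 3.1 holds, $\frac32\mu C_L^2<1$, and $n\ge4\log p$. Suppose also that either*

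*(a) Assumption 4.2 holds and $\lambda\ge128\,b\,g_{\mathcal A}\sqrt{\log p/n}$, or*

*(b) Assumption 4.1 holds and $\lambda\ge192\,\varsigma^2g^*_{\mathcal A}\sqrt{\log p/n}$.*

*Then, with probability at least $1-2p^{-2}$, every stationary point satisfies (4), even with the denominator replaced by $1$.*

Part (a) gives the conclusion of Theorem 5.3 for every grid, support and admissible penalty, with $c_0=4$, $c_2=2$ and $C=64\sqrt2\,b$.

### 4.3 The sub-Gaussian assumption alone is insufficient

**Theorem 4.5** (Counterexample)**.** *Fix any $c_0,C,C_L>0$ and any penalty family satisfying Assumption 3.1 with a fixed $\mu<2/(3C_L^2)$. Along a sequence $p\to\infty$, there are grids with $\|L\|_{\rm op}=C_L$, and centered laws satisfying Assumption 4.1 with $\varsigma^2=8$ and $|\mathcal A|=O(p^{5/4})$, for which the following holds.*

*Take $n=\lceil c_0\log p\rceil$ and $\lambda=Cg_{\mathcal A}\sqrt{2\log p/n}$. On an event of probability at least $p^{-3/2}$, the right side of (4) is uniformly $o(1)$, while every stationary point satisfies $\|\widehat\Sigma-\Sigma^\star\|_F\ge1/(15c_0)$.*

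Since $p^{-3/2}$ eventually exceeds $c_2p^{-2}$, no choice of constants makes the printed statement true. Adding the sparsity condition $|\mathcal A|\ll|\mathcal P|$ does not help. The construction, given in Appendix B, uses an unequally spaced grid, which the source paper expressly allows.

## 5 Conclusion

The oracle inequality follows from stationarity, one Chernoff bound and a two-case scalar estimate, and this route also removes the curvature factor. Tuning by the Frobenius Green scale is valid under Hanson–Wright tails, but can fail under sub-Gaussian projections alone. We have not determined whether that failure can occur on an equally spaced grid.

## A Proof of the Oracle Inequality

*Proof of Theorem 4.3.* Increasing $\mu$ preserves (2), so take $\mu=2/(3C_L^2)$.

**Noise.** Put $w_q=\langle\varepsilon,M_q\rangle$ on $\mathcal B$ and $w_q=0$ on $\mathcal A$. Then $L^\top w=(L_{\mathcal B}^+L_{\mathcal B})^\top\varepsilon=\varepsilon-\Pi\varepsilon$. For $q\in\mathcal B$, $w_q$ is an average of $n$ independent copies of the centered variable $Y_q$. If $\kappa=0$, then $w=0$. Otherwise, with $s=2\sqrt{\log p/n}\le1$, the exponential series gives

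$$
\mathbb Ee^{\pm sY_q/\kappa}\le1+s^2\,\mathbb E\big(e^{|Y_q|/\kappa}-1\big)\le e^{s^2}.
$$

By Markov's inequality, $\mathbb P(|w_q|>2\kappa s)\le2e^{-ns^2}=2p^{-4}$. So $\|w\|_\infty\le2\kappa s\le\lambda/8$ with probability at least $1-2p^{-2}$. We work on this event.

**Stationarity.** Put $\Delta=\widehat\Sigma-\Sigma$, $z=L\Sigma$ and $h=L\Delta$. Substituting $S=\Sigma^\star+\Pi\varepsilon+L^\top w$ in (3) gives

$$
\begin{aligned}
\|\widehat\Sigma-\Sigma^\star\|_F^2-\|\Sigma-\Sigma^\star\|_F^2
&=2\langle\widehat\Sigma-\Sigma^\star,\Delta\rangle-\|\Delta\|_F^2\\
&\le2\langle\Pi\varepsilon,\Delta\rangle+2\langle w-v,h\rangle-\|\Delta\|_F^2\\
&\le4\|\Pi\varepsilon\|_F^2+\sum_q\underbrace{\left[2(w_q-v_q)h_q-\tfrac98\mu h_q^2\right]}_{\phi_q}.
\end{aligned}
$$

The last line uses $2\langle\Pi\varepsilon,\Delta\rangle\le4\|\Pi\varepsilon\|_F^2+\frac14\|\Delta\|_F^2$ and $\frac98\mu\|h\|_2^2\le\frac34\|\Delta\|_F^2$.

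**One coordinate.** Drop the index $q$. If $|h|\le|z|$, then $|w-v|\le9\lambda/8$, (2) and the monotonicity of $\rho_\lambda$ give

$$
\phi\le\tfrac94\left(\lambda|h|-\tfrac\mu2h^2\right)\le\tfrac94\min\left\{\rho_\lambda(|z|),\ \frac{\lambda^2}{2\mu}\right\}.
$$

If $|h|>|z|$, then $z+h$ has the sign of $h$ and $0<|z+h|\le2|h|$. By (2),

$$
vh\ge|h|(\lambda-2\mu|h|)_+\ge\tfrac18|h|(\lambda-2\mu|h|)\ge wh-\tfrac14\mu h^2,
$$

so $\phi\le0$. Since $\lambda^2/(2\mu)=\frac34C_L^2\lambda^2$, summing over $q$ proves (5). $\square$

*Proof of Corollary 4.4.* In (5), bound the minimum by its second entry on $T$ and by its first entry off $T$. The result is at most $\mathfrak R_\lambda(\Sigma,T)+4\|\Pi\varepsilon\|_F^2$. It remains to bound $\kappa$, and we may assume $\mathcal B\neq\emptyset$.

(a) Integrating the tail gives $\mathbb Ee^{|Y_q|/(4bg_{\mathcal A})}\le e^{1/4}+\frac12\int_1^\infty e^{-3t/4}\,dt<2$. Hence $\kappa\le4bg_{\mathcal A}$.

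(b) For a unit vector $u$, $\ \mathbb Ee^{(u^\top x)^2/(3\varsigma^2)}\le1+\int_0^\infty2e^{-2t}\,dt=2$. Diagonalizing $M_q$ and using the triangle inequality gives $\|x^\top M_qx\|_{\psi_1}\le3\varsigma^2\|M_q\|_*$. Centering at most doubles this norm, by Jensen's inequality. Hence $\kappa\le6\varsigma^2g^*_{\mathcal A}$. $\square$

## B Proof of Theorem 4.5

We build an oracle subspace in which the corner entry $(p,p)$ is tied, with opposite sign, to a long stretch of the diagonal. A rare observation loads both, and the two contributions cancel in $\Pi\varepsilon$. The Green scale is small, so the estimator retains the corner entry.

**The grid.** Let $k\to\infty$ through the integers, and put

$$
N=k^{14},\qquad p=2N+3,\qquad \ell=\lceil\log k\rceil,\qquad r=2k^3\ell,\qquad j_0=N-2r.
$$

Set

$$
m_N=-k^{-1},\quad m_{N+2}=-k^{-2},\quad m_{N+1}=\tfrac12(m_N+m_{N+2}),\quad m_{N+3}=0,\quad m_p=1.
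$$

The two clusters $m_1,\dots,m_N$ and $m_{N+3},\dots,m_{p-1}$ have constant spacing $\tau\le N^{-2}$, chosen below.

A dilation of the grid multiplies $L$ by a constant and divides $g_{\mathcal A}$ and $\lambda$ by that constant. It preserves $\mathcal A$, $\Pi$ and $\lambda L$, and the final estimates depend on the grid only through these. We may therefore work on this grid and dilate at the end to obtain $\|L\|_{\rm op}=C_L$.

**The subspace.** The *run* $(j;i_1,i_2)$ is the set of coordinates $(c,j)$ with $i_1<c<i_2$. They all vanish exactly when column $j$ is affine in $m_i$ on rows $i_1,\dots,i_2$. Let $\mathcal B_0\subset\mathcal P$ consist of four families:

1. The runs $(j;1,j-2)$ for $j_0<j\le N$, and the runs $(N+1;1,N)$ and $(p;1,N-1)$. Call the matrix entries they involve, and their transposes, *pinned*.
2. The runs $(j+1;j-1,j+1)$ and $(j;j,j+2)$ for $j_0\le j<N$.
3. The runs $(N;N,N+2)$, $(N;N+2,p)$ and $(p;N,p)$.
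4. All $(c,j)\in\mathcal P$ with $c-1,c,c+1,j\in I$, where $I=\{1,\dots,j_0-1\}\cup\{N+3,\dots,p-1\}$.

Family 4 contains all but $O(rp)$ coordinates. It involves only the block $I\times I$, which the other families do not touch. Its operator is $\tau^{-2}$ times an operator independent of $\tau$. Choose $\tau$ so small that its pseudoinverse has norm at most $1/k$.

Put $V=\ker L_{\mathcal B_0}$. For $U\in V$, families 2 and 3 give

$$
\begin{aligned}
U_{j,j+1}&=\tfrac12(U_{j-1,j+1}+U_{j+1,j+1}) &&(j_0\le j<N),\\
U_{jj}&=2U_{j,j+1}-U_{j,j+2} &&(j_0\le j\le N-2\text{ or }j=N),\\
U_{N-1,N-1}&=U_{N-1,N}+O(k\tau)(U_{N-1,N}-U_{N-1,N+1}),
\end{aligned} \tag{6}
$$

and

$$
U_{Np}=-k^2U_{N,N+2}+(k^2+1)U_{N,N+3},\qquad U_{pp}=-kU_{Np}+(k+1)U_{N+3,p}. \tag{7}
$$

**The rare observation.** With independent uniform signs $\xi_0,\dots,\xi_r$, let

$$
y=\sqrt\ell\,\xi_0e_p+\sum_{i=1}^r\xi_ie_{N-2i}.
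$$

**Lemma B.1** (Small Green scale)**.** *If $\mathcal B\supseteq\mathcal B_0$ and $\ker L_{\mathcal B}=V$, then $\max_q\|L_{\mathcal B}^+e_q\|_F=O(\sqrt{\ell/k})$.*

*Proof.* Let $M=L_{\mathcal B}^+e_q$ and $d=L_{\mathcal B_0}M$. Since $L_{\mathcal B}L_{\mathcal B}^+$ is an orthogonal projection, $\|d\|_2\le1$. Since $M\perp V$, it is the minimum-norm solution of $L_{\mathcal B_0}X=d$. It suffices to construct one small symmetric solution $X$.

On a run, the second divided differences and the values at any two rows $i',i''$ can be prescribed freely. If the differences are at most $1$ in absolute value, the deviation $f_i$ from the affine interpolant of the two values satisfies

$$
|f_i|\le|Q_i|,\qquad Q_i=(m_i-m_{i'})(m_i-m_{i''}). \tag{8}
$$

Indeed, $Q\pm f$ are convex on the grid and vanish at $i'$ and $i''$. They are therefore nonpositive between these rows and nonnegative outside.

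Fill in $X$ symmetrically in the following order, using (8) for each run.

- On each run of family 1, set the first two entries to zero. All pinned entries then have size at most $(N\tau)^2\le N^{-2}$.
- On $(p;N,p)$, set $X_{N+3,p}=X_{pp}=0$. Then $|X_{ip}|\le2|m_i|$ for $N\le i<p$.
- On $(N;N+2,p)$, keep $X_{Np}$ and set $X_{N,N+3}=0$. Then $|X_{Ni}|\le3|m_i|$ for $N+2\le i<p$.
- The run $(N;N,N+2)$ now determines $X_{NN}=O(k^{-2})$.
- For $j=N-1,\dots,j_0$, family 2 determines $X_{j,j+1}$ and then $X_{jj}$. The corresponding relations in (6) hold up to $O(\tau)$, so these $4r$ entries are $O(k^{-2}+rN^{-2})=O(k^{-2})$.
- On $I\times I$, take the minimum-norm solution for family 4. Its norm is at most $1/k$.

Set all other entries to zero. Then

$$
\|X\|_F^2=O\left(p^2N^{-4}+k^{-2}+N^{-1}+rk^{-4}\right)=O(\ell/k).\qquad\square
$$

**Lemma B.2** (Cancellation)**.** *For every choice of signs, $\|\Pi_V(yy^\top)\|_F=O(\ell^2/k)$, where $\Pi_V$ is the orthogonal projection onto $V$.*

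*Proof.* Take $U\in V$ with $\|U\|_F\le1$, and put $\delta=N^{-1/2}=k^{-7}$. An affine sequence on at least $N/2$ equally spaced points, with sum of squares at most $1$, has all entries $O(\delta)$. This applies to the pinned entries. Through the second cluster, it also applies to $U_{N,N+3}$ and $U_{N+3,p}$. Hence (6) and (7) give

$$
U_{jj}=\tfrac12U_{NN}+O(r\delta)\quad(j_0\le j<N),\qquad U_{pp}=-k^3U_{NN}+O(k^3\delta).
$$

Every off-diagonal entry occurring in $y^\top Uy$ is pinned. Since $r=2k^3\ell$,

$$
y^\top Uy=\left(\tfrac r2-k^3\ell\right)U_{NN}+O(r^2\delta)=O(\ell^2/k).
$$

Taking the supremum over $U$ proves the claim. $\square$

**Lemma B.3** (A dominating matrix)**.** *There is $W\in V$ with $W\succeq\mathbb E\,yy^\top$ and $\|W\|_F=O(r^2p)$, such that the zero set $\mathcal B$ of $LW$ contains $\mathcal B_0$ and satisfies $\ker L_{\mathcal B}=V$.*

*Proof.* Put $a=2(m_{N+1}-m_N)/(m_{N+1}-m_{N-1})\in(0,2)$, and define a tridiagonal PSD matrix $H$ by

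$$
t^\top Ht=t_{j_0}^2+\sum_{j=j_0}^{N-2}(t_j+t_{j+1})^2+(t_{N-1}+at_N)^2+a(2-a)t_N^2.
$$

On the indices $j_0,\dots,N$, its diagonal is $(2,\dots,2,2a)$ and its superdiagonal is $(1,\dots,1,a)$. Let the vector $f$ equal $1$ on rows $1,\dots,N+1$ and be affine on rows $N+2,\dots,p$, with $f_{N+2}=1-2a$ and $f_p=0$.

Both $H$ and $ff^\top$ satisfy all constraints of $\mathcal B_0$ except the run $(N;N,N+2)$. There their sum has entries $(1+2a,\,1,\,1-2a)$, which are affine. Thus $H+ff^\top\in V$.

Next, let $u_i=(m_i-m_N)_+$ and $\tilde u=u-u_pe_p$. The matrices $uu^\top$ and $\tilde u\tilde u^\top$ vanish on the first $N$ rows and columns, and they satisfy the constraints of the run $(p;N,p)$ and of family 4. So both lie in $V$. Put

$$
W_0=2r^2(H+ff^\top)+2\ell(uu^\top+\tilde u\tilde u^\top)\in V.
$$

The entries of $f$ and $u$ are bounded, so $\|W_0\|_F=O(r^2p)$.

For $j_0\le j<N$, the number $t_j$ is a signed sum of at most $2r$ of the quantities $t_{j_0}$ and $t_i+t_{i+1}$. Hence $t_j^2\le2r\,t^\top Ht$. Also $2(uu^\top+\tilde u\tilde u^\top)\succeq u_p^2e_pe_p^\top\succeq e_pe_p^\top$. Together these give $W_0\succeq\mathbb E\,yy^\top$.

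Finally, the positive definite matrix $(2+\min(m_i,m_j))_{ij}$ lies in $\ker L$, because the only kink of each column is masked. So the positive definite elements of $V$ form a nonempty open cone in $V$. Add to $W_0$ such an element of norm at most $1$, chosen so that the sum $W$ avoids the finitely many proper subspaces of the form $\{U\in V:(LU)_q=0\}$. Then $(LW)_q=0$ exactly when coordinate $q$ vanishes on all of $V$. This gives $\mathcal B\supseteq\mathcal B_0$ and $\ker L_{\mathcal B}=V$. $\square$

*Proof of Theorem 4.5.* Put $\theta=p^{-3/2}$ and $\beta=\|W\|_F$, so that $\theta\beta=O(\ell^2/k)$. Draw $x$ from the mixture

$$
x\sim\begin{cases}
y&\text{with probability }\theta,\\
\mathcal N\big(0,(W-\mathbb E\,yy^\top)/\beta\big)&\text{with probability }\theta\beta,\\
0&\text{otherwise.}
\end{cases}
$$

Then $x$ is centered, $\Sigma^\star=\theta W$, and $\|\Sigma^\star\|_F=o(1)$. By Lemma B.3, $\Pi=\Pi_V$ and $|\mathcal A|=O(rp)=O(p^{5/4})$. By Lemma B.1, $0<\lambda\le C\sqrt{2/c_0}\,g_{\mathcal A}=o(1)$.

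We check Assumption 4.1. Let $Z$ be a centered Gaussian or a weighted sum of independent signs, with variance at most $1$. With $G$ an independent standard Gaussian,

$$
\mathbb Ee^{Z^2/4}=\mathbb Ee^{ZG/\sqrt2}\le\mathbb Ee^{G^2/4}=\sqrt2.
$$

For a unit vector $t$, we have $(t^\top y)^2\le2\ell+2Z^2$ for such a sum $Z$. The Gaussian component of $x$ has covariance of operator norm at most $1$. Hence, for large $k$,

$$
\mathbb Ee^{(t^\top x)^2/8}\le1+\sqrt2\,\theta e^{\ell/4}+\sqrt2\,\theta\beta\le2.
$$

Markov's inequality gives Assumption 4.1 with $\varsigma^2=8$.

Consider the event that one observation comes from the first component and all others from the third. For large $k$, its probability is

$$
n\theta(1-\theta-\theta\beta)^{n-1}=(1-o(1))\,n\theta\ge p^{-3/2}.
$$

On this event $S=yy^\top/n$, so Lemma B.2 gives $\|\Pi\varepsilon\|_F=o(1)$. Also $\mathfrak R_\lambda(0,\emptyset)=\|\Sigma^\star\|_F^2=o(1)$. The right side of (4) is therefore $o(1)$.

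On the other hand, taking $\Sigma=\widehat\Sigma+e_pe_p^\top$ in (3) gives

$$
\widehat\Sigma_{pp}\ge S_{pp}-\lambda\|L(e_pe_p^\top)\|_1=\frac\ell n-\frac{\lambda}{(1-m_{p-1})(1-m_{p-2})}=\frac1{14c_0}+o(1).
$$

Since $\Sigma^\star_{pp}=o(1)$, every stationary point satisfies $\|\widehat\Sigma-\Sigma^\star\|_F\ge1/(15c_0)$ for large $k$. $\square$
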